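# Replenishment Strategies for General Production/Distribution Networks with Limited Storage: The Approximation Threshold Is 2/ln 2

Claude

*Autonomous unpublished manuscript*

We study lot sizing in an acyclic production/distribution network with a general bill of materials, constant demand rates, instantaneous deliveries, no backlogging, fixed setup costs and linear holding costs. The products share warehouses, and the stock on hand must fit in them at all times.

We give a polynomial-time algorithm whose policy costs at most $2/\ln 2\approx 2.885$ times the minimum over all feasible policies. The policy orders at power-of-two multiples of a base period chosen by the algorithm. We also prove that, when the number of warehouses is part of the input, approximating the minimum cost within any smaller constant is NP-hard. This holds even for three-echelon networks whose first echelon has no storage. When every product has its own storage area, the same algorithm achieves $1/\ln 2+1/4\approx 1.693$.

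(*General Production/Distribution Networks; Storage Constraints; Power-of-two Policies; Hardness of Approximation*)

Without capacity constraints, coordinating replenishments in a general network is well understood. Maxwell and Muckstadt (1985) and Roundy (1986) developed the theory of power-of-two policies, the best of which is within 6% of optimal for a fixed base period and within 2% for a variable one. Federgruen and Zheng (1993) added a bound on each product's replenishment interval. They retained the 6% guarantee when these bounds are power-of-two multiples of the base period.

One of their motivations is limited storage. A product with demand rate $d$ and a storage area of size $Q$ is given the constraint $T\le Q/d$. For an isolated product this constraint is exact. In a network, limits on the stock actually on hand have three further effects.

(1) *Stock Can Be Moved Forward*

A batch that does not fit at its own stage can be processed at once and stored downstream. A product's interval is therefore limited by the space at all of its direct and indirect successors. Using that space requires replenishing products that are still in stock. Classical power-of-two policies never do so, and with $N$ products they can lose a factor arbitrarily close to $N/2$ (see §4).

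(2) *Peaks Can Be Staggered*

Products that share a warehouse need less space if they are replenished at different times. Up to half of the space can be saved.

(3) *Large Lots Force Synchronization*

If a lot needs more of a component than can be stored, the component must be ordered at the same instant.

We treat the storage limits directly and determine the best guarantee available to a polynomial-time algorithm. It is $2/\ln2$, unless P = NP (Theorems 3 and 4). Effect (2) accounts for the factor 2 and effect (3) for the factor $1/\ln 2$. Effect (1) can be exploited with no further loss. The running time is polynomial in the size of the network, even if the number of its routes is exponential.

The closest earlier results concern two separate problems. For single-stage products sharing a warehouse, Anily (1991) and Gallego et al. (1996) obtain a factor 2 by replacing peak stock with average stock. Segev (2024) improves on that factor for a single warehouse. For networks with linear constraints on order frequencies, Roundy (1989) and Teo and Bertsimas (2001) obtain a factor $1/\ln2$ by rounding in one direction with a variable base period. We use both the averaging idea and the rounding idea. Storage bounds have also been studied in finite-horizon models with two levels; see Phouratsamay et al. (2016). We know of no earlier constant-factor guarantee against all policies for general networks with limits on physical stock.

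Two new ingredients are needed. The first is a closed-form policy that realizes power-of-two intervals while keeping every product's stock below a prescribed level (Theorem 1). The second is an entropy-type lower bound showing that effect (3) alone costs a factor $1/\ln 2$, even for schedules that are neither nested nor stationary (Lemma 5). The hardness proof combines this bound with a theorem of Guruswami and Lee (2018) on hypergraph coloring.

Section 1 describes the model. Section 2 gives the characterization theorem and the algorithm, and §3 the matching hardness result. Section 4 treats dedicated storage. Two routine proofs are deferred to the appendices.

## 1. The Model

### 1.1. Networks with Storage Limits

The products are numbered $1,\dots,N$. One unit of product $j$ requires $\lambda_{ij}\ge0$ units of product $i$, where $\lambda_{ij}=0$ unless $i<j$. Let $\Lambda=(\lambda_{ij})$, and note that $(\mathrm{Id}-\Lambda)^{-1}\ge0$. External demand occurs at constant rates $d'\ge 0$. We assume that the induced rates $d=(\mathrm{Id}-\Lambda)^{-1}d'$ are positive.

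Each order for product $i$ costs $K_i>0$, and each unit on hand costs $h_i'\ge0$ per unit of time. Echelon holding costs may have either sign. The permitted stock vectors form the set

$$\mathcal S=\Big\{y\ge0:\ \sum_i\sigma_{wi}y_i\le Q_w\ \text{ for every warehouse } w\Big\},$$

where $\sigma_{wi}\ge0$ and $Q_w\ge0$. Every product either has a positive holding cost or takes up space in some warehouse. All data are rational. Storage is *dedicated* if each constraint involves only one product.

A policy starts with an empty system and places finitely many orders in each bounded interval. Let $X_i(t)$ be the quantity of product $i$ ordered in $[0,t]$, and $n_i(t)$ the number of these orders. The stock on hand is

$$I(t)=(\mathrm{Id}-\Lambda)X(t)-td' .$$

The policy is *feasible* if $I(t)\in\mathcal S$ for all $t\ge0$. Thus stock is measured after all simultaneous transfers, and material that is passed on immediately takes no space. The cost of the policy is

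$$\limsup_{\Theta\to\infty}\frac1\Theta\Big[\sum_iK_in_i(\Theta)+\int_0^\Theta h'\cdot I(t)\,dt\Big].$$

Let $C^*$ be the infimum of this cost over all feasible policies. A vector $\mathbf T>0$ is a *power-of-two vector* if all ratios $T_i/T_j$ are integer powers of two.

### 1.2. Run-out Times

Fix a stock vector $y\ge0$ and a horizon $s\ge0$. The standard MRP netting recursion defines, for $i=N,N-1,\dots,1$,

$$g_i(s)=sd_i'+\sum_j\lambda_{ij}R_j(s),\qquad R_i(s)=(g_i(s)-y_i)^+,\qquad W_i(s)=\min\{g_i(s),y_i\}.\tag{1}$$

These are the gross requirement, the net requirement and the amount withdrawn from stock. Since $R+W=g$,

$$(\mathrm{Id}-\Lambda)R(s)=sd'-W(s).\tag{2}$$

DEFINITION 1. The *run-out time* of product $i$ is $b_i(y)=\max\{s\ge0:R_i(s)=0\}$.

LEMMA 1.

(a) *The components of $R$ are convex and nondecreasing, with $R(0)=0$. The components of $W$ are nondecreasing, with $0\le W\le y$.*

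(b) *The function $b_i$ is finite, concave and nondecreasing, and*

$$b_i(y)=\max\{s\ge 0:\ y+D\ge sd'+\Lambda D\ \text{ for some } D\ge0 \text{ with } D_i=0\}.\tag{3}$$

(c) *If a policy with nonnegative stocks does not order product $i$ in $(t,t+s)$, then $b_i(I(t))\ge s$.*

PROOF. Part (a) follows from (1) by backward induction on $i$. The same induction shows that $R(s)$ is the least vector $D\ge0$ with $y+D\ge sd'+\Lambda D$. This gives (3), from which concavity and monotonicity follow. Finiteness holds because $R(s)\ge sd-(\mathrm{Id}-\Lambda)^{-1}y$. For (c), let $0\le s'<s$. The vector $D=X(t+s')-X(t)$ satisfies the conditions in (3) with $y=I(t)$ and horizon $s'$. □

### 1.3. A Preliminary Averaging Result

For a given policy and horizon $\Theta$, let $\bar I$ be the mean of $I(t)$ over $[0,\Theta)$, and let $\nu_i=(n_i(\Theta)+1)/\Theta$.

LEMMA 2. *Let $0<\alpha\le1$. For every feasible policy and every product $i$ there is a vector $y^i\in\mathcal S$ with*

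$$y^i\le\bar I/\alpha,\qquad b_i(y^i)\ge(1-\alpha/2)/\nu_i .$$

*For $\alpha=1$ one may take $y^i=\bar I$. The resulting inequality $b_i(\bar I)\ge1/(2\nu_i)$ holds for every policy with nonnegative stocks.*

PROOF. The orders for product $i$ cut $[0,\Theta)$ into $m\le n_i(\Theta)+1$ intervals, of lengths $l_1,\dots,l_m$. Let $\Omega$ consist of the first fraction $\alpha$ of each interval, and let $y^i$ be the mean of $I(t)$ over $\Omega$. Since $|\Omega|=\alpha\Theta$, we have $y^i\le\bar I/\alpha$. If the policy is feasible, then $y^i\in\mathcal S$ by convexity.

By Lemma 1(c), $b_i(I(t))$ is at least the time remaining in the interval that contains $t$. Concavity and the Cauchy–Schwarz inequality give

$$b_i(y^i)\ge\frac1{\alpha\Theta}\sum_k\alpha l_k\,(1-\alpha/2)l_k\ge(1-\alpha/2)\frac\Theta m.\qquad\square$$

## 2. A Characterization Theorem and a Two-stage Algorithm

We first determine which power-of-two vectors can be operated within the storage limits. Suppose that $\mathbf T$ is a power-of-two vector with $T_i\le b_i(y)$ for all $i$. Write $\tau_0=\min_iT_i$, $\tau_m=2^m\tau_0$ and $\tau_M=\max_iT_i$.

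DEFINITION 2. The *netting policy* for $(y,\mathbf T)$ orders the vector

$$x^m=R(2\tau_m)-2R(\tau_m)$$

at every odd multiple of $\tau_m$, for $0\le m<M$. At every multiple of $\tau_M$, including time 0, it orders $x^M=(\mathrm{Id}-\Lambda)^{-1}W(\tau_M)$.

THEOREM 1. *Let $\mathbf T$ be a power-of-two vector. There is a feasible policy that orders each product $i$ only at multiples of $T_i$ if and only if some $y\in\mathcal S$ satisfies $T_i\le b_i(y)$ for all $i$. For such a $y$, the netting policy has the following properties:*

(i) *product $i$ is ordered only at multiples of $T_i$;*

(ii) *$0\le I(t)\le y$ at all times;*

(iii) *the long-run average stock vector is at most $y/2$.*

PROOF. For necessity, take $y=I(0)$ and apply Lemma 1(c). For sufficiency it is enough to prove (i)–(iii), because $\mathcal S$ contains every nonnegative vector below $y$.

The order quantities are nonnegative by Lemma 1(a). If $m<M$ and $\tau_m<T_i$, then $2\tau_m\le T_i\le b_i(y)$, so $x_i^m=0$. This proves (i).

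Since $R(\tau_0)=0$ and $2R(\tau_m)+x^m=R(\tau_{m+1})$, induction shows that the orders in the open interval $(0,\tau_m)$ add up to $R(\tau_m)$. For $m<M$, define an *$m$-block* to be an interval $(t_0,t_0+\tau_m]$ in which $t_0$ is a multiple of $\tau_{m+1}$. The orders in an $m$-block add up to

$$R(\tau_m)+x^m=R(\tau_{m+1})-R(\tau_m).$$

By (2), the stock changes over the block by

$$(\mathrm{Id}-\Lambda)\big(R(\tau_{m+1})-R(\tau_m)\big)-\tau_md'=-\Delta_m,$$

where $\Delta_m=W(\tau_{m+1})-W(\tau_m)\ge0$. Equation (2) also gives $W(\tau_0)=\tau_0d'$, so

$$I(0)=W(\tau_M)=\tau_0d'+\sum_{m<M}\Delta_m .$$

Write $t\in[0,\tau_M)$ as $t=\sum_{m<M}a_m\tau_m+u$, with $a_m\in\{0,1\}$ and $0\le u<\tau_0$. The interval $(0,t-u]$ consists of one $m$-block for each $m$ with $a_m=1$, in decreasing order of $m$. No order is placed in $(t-u,t]$. Hence

$$I(t)=(\tau_0-u)d'+\sum_{m<M}(1-a_m)\Delta_m .\tag{4}$$

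It follows that $0\le I(t)\le W(\tau_M)\le y$. The stock tends to zero as $t\uparrow\tau_M$, so the cycle repeats. This proves (ii). Over a cycle, each $a_m$ has mean $1/2$ and $u$ has mean $\tau_0/2$. The mean of (4) is therefore $W(\tau_M)/2$, which proves (iii). □

Theorem 1 reduces the design of a policy to the choice of one stock vector. We choose it by means of the convex program

$$\text{(SP)}\qquad \varphi^*=\inf_{y\in\mathcal S}\varphi(y),\qquad \varphi(y)=\frac1{\ln2}\sum_i\frac{K_i}{b_i(y)}+\frac12\,h'\cdot y ,$$

where $K_i/0=\infty$.

THEOREM 2. LOWER BOUND THEOREM. *If a feasible policy exists, then $\varphi^*$ is finite and $\varphi^*\le(2/\ln2)\,C^*$.*

PROOF. For every feasible policy and horizon $\Theta$, Lemma 2 with $\alpha=1$ gives

$$\varphi^*\le\varphi(\bar I)\le\frac2{\ln2}\sum_iK_i\nu_i+\frac12\,h'\cdot\bar I .\tag{5}$$

Let $\Theta\to\infty$. □

Put $\rho_N=1/(N(2^{1/N}-1))$. This number is slightly less than $1/\ln2$, and the difference absorbs the error made in solving (SP). The next two lemmas are proved in Appendices 1 and 2. The second is the familiar rounding bound; compare Roundy (1989) and Teo and Bertsimas (2001).

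LEMMA 3. *In polynomial time one can either establish that no feasible policy exists, or compute $y\in\mathcal S$ and numbers $0<s_i\le b_i(y)$ with*

$$\rho_N\sum_iK_i/s_i+\tfrac12\,h'\cdot y\le\varphi^*.$$

LEMMA 4. *Let $s_1,\dots,s_N>0$. Let $T_i^j$ be the largest number of the form $2^ms_j$, $m$ integer, that does not exceed $s_i$. Then*

$$\min_j\sum_iK_i/T_i^j\le\rho_N\sum_iK_i/s_i.$$

**Algorithm NET**

*Step 1.* Compute $y$ and $s_1,\dots,s_N$ as in Lemma 3, or stop if the instance is infeasible.

*Step 2.* Among the $N$ vectors $\mathbf T^j$ of Lemma 4, select one that minimizes $\sum_iK_i/T_i^j$. Return the netting policy for $y$ and this vector.

THEOREM 3. *Algorithm NET runs in polynomial time. For every feasible instance of the model in §1.1, it returns a feasible policy of cost at most $\varphi^*\le(2/\ln2)\,C^*$.*

PROOF. The selected vector satisfies $T_i\le s_i\le b_i(y)$. By Theorem 1, the policy is feasible and costs at most $\sum_iK_i/T_i+\frac12h'\cdot y$. By Lemmas 3 and 4 this is at most $\varphi^*$, and Theorem 2 applies.

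The policy is specified by $\tau_0$ and $x^0,\dots,x^M$. The $s_i$ have polynomial encoding length, so $M$ is polynomially bounded. The order vectors are obtained from $M+1$ passes of recursion (1). □

## 3. A Matching Hardness Theorem

THEOREM 4. *For every $\varepsilon>0$, it is NP-hard to approximate $C^*$ within a factor $2/\ln2-\varepsilon$ when the number of warehouses is part of the input. This holds for feasible instances with three echelons, with all $\lambda_{ij}$ and $\sigma_{wi}$ in $\{0,1\}$, with each product assigned to exactly one warehouse, and with no storage at the first echelon.*

The proof has three parts. We first bound the cost of the synchronization that large lots force. We then construct a small network in which limits on peak stock force this synchronization, while limits on average stock do not. Finally, we let many copies of that network share warehouses in such a way that it is NP-hard to tell whether their peaks can be staggered.

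### 3.1. The Cost of Forced Synchronization

Fix numbers $0<z_0<\ell$ and a finite set $Z\subset[0,\ell)$ of epochs.

DEFINITION 3. A *$z$-plan* assigns to each $p\in Z$ a closed interval $L(p)\subset[p,p+z]$, called its *lot*. Lots may have length zero. They must have disjoint interiors and cover $[z,\ell]$.

One may think of $L(p)$ as the demand served by an order at time $p$, for a product with unit demand rate and storage space $z$. A $z$-plan is also a $z'$-plan for every $z'\ge z$.

Suppose that a $z$-plan $L_z$ is given for each *level* $z\in[z_0,\ell)$. Suppose also that $[z_0,\ell)$ splits into finitely many intervals $[z',z'')$ on each of which $L_z$ is constant. There are no lots at levels below $z_0$. Let $\beta(p)=\max_z|L_z(p)|$. We call $p$ *active* at level $z\in(0,\ell)$ if

$$|L_z(p)|>0,\qquad\text{or}\qquad \beta(p)>0\ \text{ and }\ z<\max\{z_0,\beta(p)\}.\tag{6}$$

The second alternative expresses effect (3): a lot forces an order at every level too small to hold it. The plans at different levels are otherwise unrelated.

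LEMMA 5. *Under these assumptions,*

$$\sum_{p\in Z}\big|\{z: p\text{ is active at level }z\}\big|\ \ge\ \ell\log_2(\ell/z_0).$$

PROOF. For a window $C=[u,u']\subset[0,\ell]$, define the *clipped lots* to be the sets $L_z(p)\cap[u+z,u']$. At each level $z\in[z_0,|C|)$ they tile $[u+z,u']$, which we call the *range* of $C$ at that level. Since $L_z(p)\subset[p,p+z]$,

$$\big|L_z(p)\cap[u+z,u']\big|\le\min\{(p-u)^+,(u'-p)^+\}.\tag{7}$$

Let $\beta_C(p)$ be the greatest length of a clipped lot of $p$. This maximum is attained, because the length is nonincreasing in $z$ on each interval on which $L_z$ is constant. Define *$C$-active* by (6), with clipped lots and $\beta_C$ in place of lots and $\beta$. Let $F(C)$ be the corresponding sum of measures.

By (7), only epochs in $(u,u')$ can be $C$-active. An epoch that is active at some level for a window is active at that level for every larger window, and also in the sense of (6). It therefore suffices to prove

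$$F(C)\ge|C|\log_2(|C|/z_0).\tag{8}$$

We use induction on the number of epochs in $(u,u')$. Inequality (8) is trivial if $|C|\le z_0$. Otherwise some clipped lot has positive length. Let $\beta^*>0$ be the greatest length of any clipped lot, at any level, and let $t$ be an epoch that attains it. Put

$$C'=[u,t],\qquad C''=[t,u'],\qquad a=\min\{|C'|,|C''|\},\qquad \beta^+=\max\{z_0,\beta^*\}.$$

By (7), $\beta^*\le a$. In particular $t\in(u,u')$ and $\beta^+<|C|$.

No epoch is active for both $C'$ and $C''$. Let $e(z)$ count the epochs that are active at level $z$ for $C$ but for neither $C'$ nor $C''$. Then

$$F(C)=F(C')+F(C'')+\int e(z)\,dz .$$

At levels $z\ge\beta^+$, an epoch is active for one of these three windows exactly when its lot, clipped to that window, has positive length. We bound $e$ in three cases.

(1) *If $z<\beta^+$, then $e(z)\ge1$.* The epoch $t$ is counted.

(2) *If $\max\{a,\beta^+\}\le z<|C|$, then $e(z)\ge1$.* Suppose first that $|C'|=a$. The range of $C'$ then has length zero. The leftmost clipped lot of $C$ with positive length begins at $u+z$. It ends no later than $u+z+\beta^*\le t+z$, which is where the range of $C''$ begins. Its epoch is therefore counted. If instead $|C''|=a$, the range of $C''$ has length zero. The rightmost clipped lot of positive length lies in $[u'-\beta^*,u']\subset[t,u']$, beyond the range of $C'$, and its epoch is counted.

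(3) *If $\max\{|C|-a,\beta^+\}\le z<|C|-\beta^*$, then $e(z)\ge2$.* The ranges of $C'$ and $C''$ both have length zero. The range of $C$ is longer than $\beta^*$, so it contains at least two clipped lots of positive length.

If $\beta^+\ge a$, cases (1) and (2) give $e\ge1$ on $(0,|C|)$. If $\beta^+<a$, they give $e\ge1$ there except on $[\beta^+,a)$. Case (3) then supplies one extra unit on $[|C|-a,|C|-\beta^*)$, an interval of length $a-\beta^*\ge a-\beta^+$. In both situations $\int e\ge|C|$.

By the induction hypothesis and the convexity of $x\log_2x$,

$$F(C)\ge|C|+|C'|\log_2\frac{|C'|}{z_0}+|C''|\log_2\frac{|C''|}{z_0}\ge|C|+|C|\log_2\frac{|C|}{2z_0}.$$

This is (8). □

The last step is the usual entropy recursion for binary search trees. Cases (1)–(3) make that recursion available although the plans are not nested.

### 3.2. A Three-echelon Network

Fix a rational $\eta\in(0,1)$ and an integer $n\ge2$. Let $r=1+\eta$ and $q_k=r^k$. The *basic network* has three kinds of products:

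- *suppliers* $A_k$, for $0\le k<n$;
- *buffers* $B_{jk}$, for $0\le j<k<n$;
- *end products* $E_k$, for $0\le k<n$, each with unit external demand rate.

Its arcs are $A_k\to E_k$ and $A_j\to B_{jk}\to E_k$, all with multiplier 1. Suppliers hold no stock. The other products have *nominal space* $q(E_k)=q_k$ and $q(B_{jk})=q_j$. Supplier $A_k$ has setup cost

$$K_k=q_{k+2}-q_{k+1}+r=\eta r^{k+1}+r .$$

All other costs are zero for now. We make them positive at the end of the proof.

LEMMA 6. *The basic network has a periodic schedule with nonnegative stocks in which the suppliers hold no stock, every other product $i$ has average stock at most $q(i)/r$, and the cost per unit of time is at most*

$$c_1=\frac{n\eta r^2}2+\frac{r^3}{2\eta}.$$

PROOF. Let $T_k=2q_k/r$. Product $E_k$ orders $T_k$ units at each multiple of $T_k$, so its average stock is $q_k/r$. At each multiple $t$ of $T_j$, buffer $B_{jk}$ orders what $E_k$ will withdraw during $[t,t+T_j)$. Each supplier orders exactly what its successors take, so $A_k$ orders only at multiples of $T_k$.

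The $m$th lot of $E_k$ waits in $B_{jk}$ for the time $mT_k\bmod T_j$. Since $T_k/T_j$ is rational, these waiting times cycle through $0,T_j/P,\dots,(P-1)T_j/P$ in some order, for some integer $P$. Their mean is less than $T_j/2$. The buffer has unit throughput, so its average stock is less than $q_j/r$. Finally,

$$\sum_kK_k/T_k=\tfrac12\sum_k(\eta r^2+r^{2-k})\le c_1.\qquad\square$$

We now impose the nominal space as a limit on peak stock. Let $\ell=q_{n+1}$. Divide $(0,\ell]$ into $G$ cells $(t_{c-1},t_c]$ of equal length $\gamma\le\eta$, where $t_c=c\gamma$.

A *pattern* is a set $\pi$ of pairs $(k,c)$ with $0\le k<n$ and $1\le c\le G$. The pair $(k,c)$ indicates that $A_k$ orders in cell $c$. The cost of the pattern is $K(\pi)=\sum_{(k,c)\in\pi}K_k$.

DEFINITION 4. A pattern $\pi$ is *admissible* if the buffers and end products can be given order quantities $x_i(c)\ge0$ $(1\le c\le G)$ and stocks $I_i(c)\in[0,q(i)]$ $(0\le c\le G)$ such that

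$$I_{E_k}(c)=I_{E_k}(c-1)+x_{E_k}(c)-\gamma,\qquad x_{E_k}(c)=0\ \text{ unless }(k,c)\in\pi,\tag{9}$$

$$I_{B_{jk}}(c)=I_{B_{jk}}(c-1)+x_{B_{jk}}(c)-x_{E_k}(c),\qquad x_{B_{jk}}(c)=0\ \text{ unless }(j,c)\in\pi.\tag{10}$$

LEMMA 7. *Every admissible pattern satisfies $K(\pi)\ge\ell\,n\log_2r$.*

PROOF. Let $Z=\{t_0,\dots,t_{G-1}\}$ and $z_0=q_1=r$. For each $k$, assign to $t_{c-1}$ the lot

$$[\,t_{c-1}+I_{E_k}(c-1),\ t_c+I_{E_k}(c)\,].$$

By (9), its length is $x_{E_k}(c)$. These lots are consecutive and cover $[q_k,\ell]$. Since $q_k+\gamma\le q_{k+1}$, they form a $q_{k+1}$-plan. Use this plan at all levels $z\in[q_{k+1},q_{k+2})$. As $k$ runs from $0$ to $n-1$, these intervals of levels partition $[z_0,\ell)$.

Suppose that $t_{c-1}$ is active at a level $z\in[q_{k+1},q_{k+2})$. We claim that $(k,c)\in\pi$. If $x_{E_k}(c)>0$, this follows from (9). Otherwise (6) gives $x_{E_m}(c)>z\ge q_{k+1}$ for some $m$. Since $x_{E_m}(c)\le q_{m+1}$, we have $m>k$. Then (10) yields

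$$x_{B_{km}}(c)\ge x_{E_m}(c)-q_k>0,$$

and again $(k,c)\in\pi$.

If $t_{c-1}$ is active at a level below $z_0=r$, then one of its lots has positive length, so $(k,c)\in\pi$ for some $k$. The sum in Lemma 5 is therefore at most

$$\sum_{(k,c)\in\pi}(q_{k+2}-q_{k+1}+r)=K(\pi).$$

Since $\ell/z_0=r^n$, the result follows. □

### 3.3. The Reduction

A set of vertices in a hypergraph is *independent* if it contains no edge. We use the following result.

THEOREM A (Guruswami and Lee 2018). *Fix integers $\kappa,\mu\ge2$ and a number $\delta>0$. Given a hypergraph whose edges have $\mu\kappa$ vertices each, with vertex weights $\omega_v$ summing to one, it is NP-hard to distinguish between the following cases.*

(Y) *The vertices can be colored with $\kappa$ colors so that every edge has at least $\mu-1$ vertices of each color.*

(N) *Every independent set has weight less than $\delta$.*

Deleting isolated vertices and renormalizing the weights preserves both cases, so we assume that there are none.

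PROOF OF THEOREM 4.

*Choice of constants.* Put $c_2=(1-\eta)\,n\log_2r$. Then

$$\lim_{\eta\to0}\ \lim_{n\to\infty}\frac{c_2}{c_1}=\lim_{\eta\to0}\frac{2(1-\eta)\log_2(1+\eta)}{\eta(1+\eta)^2}=\frac2{\ln2}.\tag{11}$$

Fix $\eta$ and $n$ with $c_2/c_1>2/\ln2-\varepsilon$.

Let $\Pi$ be a period of the schedule in Lemma 6. Its stock functions $I_i^0$ have bounded variation over a period. Their averages over $\kappa$ equally spaced shifts therefore converge uniformly to their means as $\kappa\to\infty$. Put $\eta'=\eta/(2r)$, and fix $\kappa\ge2$ such that

$$\frac1\kappa\sum_{a=1}^{\kappa}I_i^0(t+a\Pi/\kappa)\le\frac{q(i)}r+\eta'\tag{12}$$

for all $t$ and all buffers and end products $i$. Fix $\mu\ge2$ with $I_i^0(t)\le\mu\eta'$ for all $i$ and $t$. Let $\delta=\eta\,2^{-nG}$. All of these constants depend only on $\varepsilon$.

*The instance.* Take a hypergraph as in Theorem A, and build the following network.

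- For each vertex $v$, create suppliers $A_k^v$ with setup costs $\omega_vK_k$. Each has a warehouse of capacity zero.
- For each edge $e$ and each $v\in e$, create a copy of all buffers and end products of the basic network, fed by the suppliers of $v$.
- For each edge $e$ and each buffer or end product $i$ of the basic network, place the $\mu\kappa$ copies of $i$ that belong to $e$ in one warehouse of capacity $\mu\kappa\,q(i)$.

Each unit takes one unit of space. The instance has polynomial size and the structure stated in the theorem. It is feasible, since all products can be ordered together on a sufficiently short cycle.

*Case* (Y). If $v$ has color $a\in\{1,\dots,\kappa\}$, let all copies attached to $v$ follow the schedule of Lemma 6, advanced by $a\Pi/\kappa$. The suppliers of $v$ order what these copies take. One order per product at time 0 establishes the starting stocks.

Each edge consists of $\mu-1$ complete sets of colors and $\kappa$ further vertices. By (12), the warehouse for $(e,i)$ never holds more than

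$$(\mu-1)\kappa\Big(\frac{q(i)}r+\eta'\Big)+\kappa\mu\eta'\le\mu\kappa\,\frac{q(i)+\eta}r\le\mu\kappa\,q(i),$$

where we used $q(i)\ge1$. The policy is feasible, and so $C^*\le c_1$.

*Case* (N). Consider any feasible policy and any time interval $(m\ell,(m+1)\ell]$, divided into $G$ equal cells. The orders of the suppliers of each vertex define a pattern.

Suppose that all vertices of an edge $e$ have the same pattern $\pi$. For each of the $\mu\kappa$ copies belonging to $e$, record the total orders in each cell and the stocks at the cell boundaries. A supplier has no storage, so it orders whenever one of its immediate successors does. Each copy therefore satisfies (9) and (10). The average of the copies satisfies them as well, and by the warehouse constraints its stocks lie in $[0,q(i)]$. Hence $\pi$ is admissible.

It follows that the vertices with any one inadmissible pattern form an independent set. There are $2^{nG}$ patterns, so the vertices with inadmissible patterns have total weight at most $2^{nG}\delta=\eta$. By Lemma 7, the setup cost incurred in the time interval is at least

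$$(1-\eta)\,\ell\, n\log_2r=c_2\ell .$$

This holds for every $m$, and so $C^*\ge c_2$.

*Positive costs.* Finally, raise all zero cost coefficients to a common positive value. This cannot lower $C^*$ in case (N). In case (Y), each product's order frequency and stock are bounded by constants. A value inversely proportional to the number of products, with a small enough constant, therefore keeps the ratio between the two cases above $2/\ln2-\varepsilon$. □

The same constant has an interpretation that needs no complexity assumption. It is the price of enforcing storage limits at every instant rather than on average.

COROLLARY 1. *Suppose that a periodic policy with nonnegative stocks has cost $C$, and that its average stock vector lies in $\mathcal S$. Then $C^*\le(2/\ln2)\,C$. No smaller constant is valid for all networks, even with dedicated storage.*

PROOF. By the last assertion of Lemma 2, inequality (5) holds for this policy whenever $\Theta$ is a multiple of its period. Hence $\varphi^*\le(2/\ln 2)C$. The instance is then feasible by Theorem 1, and $C^*\le\varphi^*$ by Theorem 3.

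For tightness, take the basic network with dedicated limits $q(i)$, no storage at the suppliers, and arbitrarily small positive values for its zero costs. Every feasible policy has an admissible pattern in every interval of length $\ell$. Thus $C^*\ge n\log_2r$ by Lemma 7. Now apply Lemma 6 and (11). □

## 4. The Model with Dedicated Storage

With dedicated storage, there is no shared space to be saved by staggering. Corollary 1 shows that a lower bound based only on average stocks cannot exploit this fact. Lemma 2 with $\alpha<1$ can, because it also uses the limits on peak stock.

THEOREM 5. *For every feasible instance with dedicated storage, Algorithm NET returns a policy of cost at most $(1/\ln2+1/4)\,C^*$.*

PROOF. Let $\rho=1/\ln2+1/4$ and $\alpha=1/(2\rho)$. Then $1-\alpha/2=1/(\rho\ln2)$. Given a feasible policy and a horizon $\Theta$, let $y$ be the componentwise maximum of the vectors $y^1,\dots,y^N$ of Lemma 2.

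Since storage is dedicated, $y\in\mathcal S$. Moreover, $y\le2\rho\bar I$ and $b_i(y)\ge1/(\nu_i\rho\ln2)$ for all $i$. Therefore

$$\varphi^*\le\varphi(y)\le\rho\Big(\sum_iK_i\nu_i+h'\cdot\bar I\Big).$$

Let $\Theta\to\infty$ and apply Theorem 3. □

We do not know whether this constant is best possible for dedicated storage.

Suppose now that every product $i$ has a finite dedicated limit of $Q_i$ units. By Theorem 1, a power-of-two vector can be operated if and only if

$$T_i\le b_i(Q),\qquad i=1,\dots,N.$$

These constraints have the form used by Federgruen and Zheng (1993), with $Q_i/d_i$ replaced by the run-out time of product $i$ in the fully stocked network.

We close with an example showing that the order quantities must change as well. Consider $N\ge2$ stages in series, with unit multipliers, unit demand at stage $N$, and $Q_i=1$ for all $i$. Let $K_1=1$, and let all other costs be negligible.

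A classical power-of-two policy orders a product only when its stock is zero. Put $\hat T_i=\max_{j\ge i}T_j$ and $\hat T_{N+1}=0$. Under such a policy, stage $i$ receives material every $\hat T_i$ time units and holds $\hat T_i-\hat T_{i+1}$ units at time 0. If this difference is positive, it is at least $\hat T_i/2$. Feasibility therefore forces $\hat T_1\le2$, and the cost is at least $1/2$.

On the other hand, $b_i(Q)=N-i+1$. Take $T_1=N$, and round the other run-out times down to obtain a power-of-two vector. The netting policy for this vector is feasible, and its cost tends to $1/N$ as the negligible costs tend to zero.

## Appendix 1. Proof of Lemma 3

By (3), we can maximize $\min\{b_i(y),1\}$ over $\mathcal S$ by linear programming. If the maximum is zero for some $i$, no feasible policy exists, by Lemma 2. Otherwise, let $y^0$ be the mean of the $N$ maximizers. By concavity, all $b_i(y^0)$ are positive. Put

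$$c_0=2\sum_iK_i/b_i(y^0)+h'\cdot y^0\ \ge\ \varphi(y^0).$$

Every $y\in\mathcal S$ with $\varphi(y)\le c_0$ satisfies $y\le\hat y$. Here $\hat y_i$ is the least of those numbers $2c_0/h_i'$ and $Q_w/\sigma_{wi}$ whose denominators are positive. For every such $y$,

$$b_i(y)\in J_i=[K_i/c_0,\ b_i(\hat y)].$$

The endpoints of $J_i$ are positive rationals of polynomial encoding length.

Since $e^x-1\ge x+x^2/2$ for $x\ge0$, we have $\rho_N(1+1/(3N))\le1/\ln2$. We can therefore compute a rational $\rho'\ge\rho_N$ with $\rho'(1+1/(4N))\le1/\ln2$. Cover $J_i$ by a geometric grid of ratio $1+1/(4N)$, and let $f_i$ interpolate $\rho'/s$ linearly between the grid points. The function $f_i$ is convex, has polynomially many pieces, and satisfies

$$\rho_N/s\le f_i(s)\le1/(s\ln2),\qquad s\in J_i.$$

Now solve

$$\min\ \sum_iK_if_i(s_i)+\tfrac12\,h'\cdot y$$

$$\text{subject to}\quad y\in\mathcal S,\quad s_i\in J_i,\quad y+D^i\ge s_id'+\Lambda D^i,\quad D^i\ge0,\quad D_i^i=0\qquad(i=1,\dots,N).$$

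This is equivalent to a linear program of polynomial size. By (3) and the upper bound on $f_i$, its value is at most $\varphi^*$. By (3) and the lower bound on $f_i$, an optimal solution has the required properties. □

## Appendix 2. Proof of Lemma 4

For real $\theta$, let $T_i(\theta)$ be the largest number $2^{\theta+m}$, $m$ integer, that does not exceed $s_i$. Let $\psi(\theta)=\sum_iK_i/T_i(\theta)$. This function has period one, and

$$\int_0^1\psi(\theta)\,d\theta=\sum_i\frac{K_i}{s_i}\int_0^12^u\,du=\frac1{\ln2}\sum_i\frac{K_i}{s_i}.$$

Let $\theta_j=\log_2s_j$ and $\psi_{\min}=\min_j\psi(\theta_j)$. Taken modulo one, the points $\theta_j$ cut the circle into arcs of lengths $l_1,\dots,l_N$, some of which may be zero. On the arc with right endpoint $\theta_j$ we have $\psi(\theta)=2^{\theta_j-\theta}\psi(\theta_j)$. By convexity,

$$\int_0^1\psi(\theta)\,d\theta\ge\frac{\psi_{\min}}{\ln2}\sum_j(2^{l_j}-1)\ge\frac{\psi_{\min}}{\rho_N\ln2}.$$

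Comparing the two displays proves the lemma. □
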